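# Exact Nash Equilibria in Diffusion Time: Selfish Balancing of Many Unit Tasks with Bounded Degrees and Bounded Integer Speeds

Claude

*Autonomous unpublished manuscript*

**Subject:** Distributed Algorithms

## Abstract

We study $m$ selfish unit tasks on a network of $n$ machines. A task may migrate to a neighboring machine only if it would strictly gain by moving there alone. Let $\Delta$ be the maximum degree, $\lambda_2$ the second smallest Laplacian eigenvalue, and $\tau=\Delta/\lambda_2$. For many tasks and bounded integer speeds, the protocol analyzed by Adolphs and Berenbrink reaches an approximate Nash equilibrium in the diffusion time $O(\tau\ln m)$. Their bound for an exact equilibrium has an additional term $n\Delta\tau$.

We remove this term with a new local protocol that uses random matchings and a round counter. If the degrees are bounded, the speeds are bounded integers, and the average load is at least a sufficiently large multiple of $\sqrt\tau\ln n$, it reaches an exact equilibrium in $O(\tau\ln m)$ expected rounds. On expanders the dependence on $n$ improves exponentially. For identical machines, a variant in which the tasks toss independent coins needs $O(\tau\ln m+\tau n^\varepsilon)$ rounds, for any fixed $\varepsilon>0$.

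Both protocols deliberately let slightly too many tasks migrate. This is necessary: without overshooting, every selfish protocol needs $\Omega(n/\ln n)$ rounds on certain bounded-degree networks with polylogarithmic $\tau$.

## 1 Introduction

In neighborhood load balancing, tasks move along the edges of a network, and all decisions rest on local information. When the machines are free to move tasks, the running time is well understood. Divisible load is balanced within a time governed by the spectral gap, and indivisible tasks on identical machines reach constant discrepancy within the same bound [3, 14].

Selfish tasks are harder to balance, since they move only when they gain. On identical machines, an edge whose loads differ by one carries no flow. This hardly matters while the load differences are large, and approximate equilibria are reached in diffusion time [1]. Close to an equilibrium, however, almost all edges can be unusable, and the remaining ones can form a bottleneck even in a well-connected network. The known bounds for exact equilibria [1, 6] are at least linear in $n$, even on expanders.

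We show that, when there are enough tasks, selfish migration can avoid these bottlenecks. The starting point is an observation about identical machines. Suppose that no load is congruent to $2$ modulo $3$, and group the tasks into packets of three. A machine with more packets than its neighbor then has at least two more tasks, so its tasks want to move. Hence the packets can follow the standard non-selfish balancing process, although every migration is selfish.

Our protocol first establishes this arithmetic condition by a wave, which a single unbalanced edge suffices to start. It then balances the packets. Finally it lets single tasks move, and we prove that by then no serious bottleneck is left.

### 1.1 Model and New Results

The network is a connected graph $G=(V,E)$ with $n\ge2$ machines and maximum degree $\Delta$. Its Laplacian has second smallest eigenvalue $\lambda_2$, and $\tau=\Delta/\lambda_2$. Machine $i$ has a positive integer speed $s_i$. After rescaling, this is the assumption of [1] that all speeds are multiples of a common unit. We write $s=\max_i s_i$ and $\mathcal S=\sum_i s_i$.

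There are $m$ tasks of weight one. A machine $i$ with $w_i$ tasks has *load* $\ell_i=w_i/s_i$, and the average load is $\mu=m/\mathcal S$. An edge is *open* from $i$ to $j$ if
$$\ell_i>\ell_j+1/s_j .$$
A state without open edges is a *Nash equilibrium*. A protocol is *selfish* if, in every round, tasks migrate from $i$ to $j$ only when the edge is open from $i$ to $j$ at the start of the round. This is the migration condition of [1, 6]. It excludes neutral moves, and it makes every Nash equilibrium absorbing.

#### 1.1.1 Machines with Speeds

Algorithm 1 in Section 3 draws a random matching in each round. On every matched open edge it determines the number of migrating tasks from the round number and from the loads and speeds around that edge. It keeps no other state, and the only global parameter it uses is $\Delta$.

**Theorem 1.1.** *There are absolute constants $c_0,c$ such that the following holds. If*
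$$\mu\ \ge\ c_0\,s^{3/2}(\Delta+s)\sqrt\tau\,\ln\mathcal S, \tag{1}$$
*then from every initial state the selfish Algorithm 1 reaches a Nash equilibrium in expected time*
$$O(s\tau\ln m+F),\qquad F=\min\Big\{s^5n\Delta,\ e^{c\,s^7\ln^2(2\Delta)}\ln n\Big\}.$$
*In particular, the expected time is $O(\tau\ln m)$ if $\Delta$ and $s$ are bounded. For identical machines ($s=1$) the bound also holds with $F=\Delta^5+\Delta\ln n$.*

For bounded $\Delta$ and $s$, condition (1) never asks for more than $\mu=\Omega(n\ln n)$. In this setting [1, Theorem 1.1] needs $\mu=\Omega(n^2)$ to guarantee an *approximate* equilibrium within the same time bound. Table 1 compares the bounds for exact equilibria. On the complete graph we obtain no improvement.

**Table 1.** Expected time to an exact Nash equilibrium on identical machines, up to constant factors. All rows except the hypercube also hold for bounded integer speeds.

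| Graph | This paper | [1] | Average load required by (1) |
|---|---|---|---|
| Ring, path | $n^2\ln m$ | $n^2\ln m+n^3$ | $n\ln n$ |
| Square mesh, torus | $n\ln m$ | $n\ln m+n^2$ | $\sqrt n\ln n$ |
| Hypercube | $\ln n\ln m+\ln^5n$ | $\ln n\ln m+n\ln^2n$ | $\ln^{5/2}n$ |
| Bounded-degree expander | $\ln m$ | $\ln m+n$ | $\ln n$ |

#### 1.1.2 Independent Decisions

Algorithm 1 moves a prescribed number of tasks, for instance the last ones in a machine's queue. In [1, 6] every task tosses its own coin. Most of the improvement survives this restriction.

**Theorem 1.2.** *Fix $\Delta$ and $\varepsilon\in(0,1)$. Let the machines be identical, and let $\mu\ge c(\Delta,\varepsilon)\sqrt\tau\ln n$. There is a selfish protocol that reaches a Nash equilibrium from every initial state in expected time*
$$O(\tau\ln m+\tau n^\varepsilon).$$
*It uses random matchings with randomly oriented edges. Given these, the tasks decide independently in each round, with probabilities that depend only on $n,\Delta,\varepsilon$, the round number, and the current loads and degrees within distance two.*

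#### 1.1.3 Protocols without Overshooting

As in other concurrent protocols, a task may regret its move because other tasks moved with it. A selfish protocol *does not overshoot* if the migrations of every round can be ordered so that each is a strict improvement when its turn comes. No such protocol can match Theorem 1.1, even with global knowledge and coordination.

**Theorem 1.3.** *For infinitely many $n$ there is a network of $n$ identical machines with $\Delta=5$ and $\tau=O(\ln^4n)$ that has the following property. For every integer $b\ge0$ there is a state with $b\le\mu\le b+O(\ln n)$ from which every selfish protocol that does not overshoot needs $\Omega(n/\ln n)$ rounds to reach a Nash equilibrium.*

For $b=n$, Algorithm 1 needs $O(\ln^5n)$ expected rounds on the same instances.

**Outline.** Section 2 introduces the notation. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. The lemmas are proved in the appendix.

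### 1.2 Related Work

The closest work is that of Berenbrink, Hoefer and Sauerwald [6], who introduced the network model, and of Adolphs and Berenbrink [1], who gave the spectral bounds quoted above. Both analyses finish with a small additive drop of a global potential in each round, which costs a factor polynomial in $n$. Their protocol needs neither matchings nor a round counter, and their bounds for exact equilibria hold for all $m$. They also treat weighted tasks, which we do not. We make no new claim about the running time of their protocol.

On the complete graph, Berenbrink et al. [4] proved a bound of $O(\ln\ln m+n^4)$, and a damped protocol achieves $O(\ln m+n\ln n)$ [5]. Faster convergence is known there if the tasks know the average load [9], or if many tasks move one at a time in continuous time [7].

For non-selfish balancing, Ghosh and Muthukrishnan [11] analyzed random matchings, and Elsässer, Monien and Preis [8] treated diffusion with speeds. We use the decomposition into rounding errors of Rabani, Sinclair and Wanka [13]. Sauerwald and Sun [14] controlled these errors by a telescoping sum and obtained constant discrepancy on regular graphs. Berenbrink et al. [3] extended this estimate to general test vectors, combined it with a union bound over sets of nodes, and obtained discrepancy three on all graphs. Lemma 3.5 adapts their concentration argument to speeds and connected sets. The processes in [3, 14] rely on moves across edges with load difference one, so they are not selfish.

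Feuilloley, Hirvonen and Suomela [10] compute equilibria for identical machines by local algorithms that may move tasks freely. We borrow their description of tasks by slots and their pair of trees joined by an edge. That graph has a tiny spectral gap, whereas Theorem 1.3 hides the trees in a rapidly mixing network. The entropy estimate in Lemma 3.2 follows an idea from the theory of random walks [2], and Lemma 3.6 is in the spirit of delay sequences in packet routing [15].

## 2 Notation and Preliminaries

We use the inner product $\langle x,y\rangle=\sum_i s_ix_iy_i$ and its norm $\|\cdot\|$. The all-ones vector is $\mathbf 1$, and $\delta_v$ is the indicator vector of $v$.

The matchings $M_1,M_2,\dots$ are independent and identically distributed, and each contains any given edge with probability at least $p$. In Section 3, every edge is marked with probability $1/(4\Delta)$ and kept if no adjacent edge is marked. This gives $p=1/(8\Delta)$. Section 4 uses $p=1/(8\Delta^2)$. We put
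$$\gamma=\frac{2s}{p\lambda_2},$$
so that $\gamma=16s\tau$ in Section 3. Since $4/n^2\le\lambda_2\le2\Delta$, both $\gamma$ and $1/p$ lie between $1$ and $\mathcal S^{O(1)}$.

For an edge $(i,j)$ let $c_{ij}=s_is_j/(s_i+s_j)\ge1/2$. The *fair flow* $f_{ij}=c_{ij}(\ell_i-\ell_j)$ is the amount that would equalize the two loads. Let $A_t$ be the orthogonal projection that replaces $x_i$ and $x_j$ by their speed-weighted mean for every $(i,j)\in M_t$.

The *error* $\xi^t_{ij}$ of a matched edge is the net number of tasks moved from $i$ to $j$ in round $t$, minus the fair flow. Listing each matched edge once, in either direction, we have
$$\ell^t=A_t\ell^{t-1}+\sum_{(i,j)\in M_t}\xi_{ij}^t\Big(\frac{\delta_j}{s_j}-\frac{\delta_i}{s_i}\Big). \tag{2}$$

**Lemma 2.1.**

1. *If $\langle x,\mathbf 1\rangle=0$, then $\mathbf E\|A_tx\|^2\le(1-1/\gamma)\|x\|^2$.*
2. *Given $t_0\le t_1$ and a vector $y$, put $y^{t_1}=y$ and $y^{t-1}=A_ty^t$. Then*
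$$\langle\ell^{t_1},y\rangle=\langle\ell^{t_0},y^{t_0}\rangle+\sum_{t=t_0+1}^{t_1}\sum_{(i,j)\in M_t}\xi^t_{ij}(y_j^t-y_i^t)$$
*and*
$$\sum_{t=t_0+1}^{t_1}\sum_{(i,j)\in M_t}c_{ij}(y^t_j-y^t_i)^2\le\|y\|^2 .$$

Fix an integer $Q\ge2$ and let $P=2Q-1$. Theorem 1.1 uses $Q=2$ and $P=3$. For use in Section 4, we prove the lemmas of Section 3 for every fixed $Q$ and both values of $p$. Their constants may depend on $Q$.

**Definition 2.2.** The *level* of machine $i$ is $k_i=\lfloor\ell_i/P\rfloor$. The machine is *admissible* if $\ell_i-Pk_i<Q$.

**Observation 2.3.** If two neighbors $i,j$ are admissible and $k_i>k_j$, then $\ell_i-\ell_j>P-Q\ge1$. Hence the edge is open from $i$ to $j$.

## 3 Machines with Speeds

Call an integer $x$ *good* for an edge $(i,j)$ if replacing $w_i,w_j$ by $w_i-x,\ w_j+x$ has two effects:

- both machines are admissible;
- the new load of each differs by more than $1$ from the current load of each of its other neighbors.

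Negative loads are allowed in this definition.

> **Algorithm 1.** For $r=1,2,\dots$, run an *epoch* consisting of the three stages Wake, Mix and Settle, each of $T=2^r$ rounds. In round $t$, every edge of $M_t$ that is open, say from $i$ to $j$, moves tasks from $i$ to $j$ as follows.
>
> **Wake.** Let $x$ be the smallest good integer with $x\ge f_{ij}$. Move $x$ tasks if $x\le w_i$, and $\lceil f_{ij}\rceil$ tasks otherwise.
>
> **Mix.** Let $\varphi=(k_i-k_j)/(s_i+s_j)$. Draw $J\in\{\lfloor\varphi\rfloor,\lceil\varphi\rceil\}$ with mean $\varphi$, using a fresh coin. Move $Ps_is_jJ$ tasks if $i$ has that many, and $Ps_is_j\lfloor\varphi\rfloor$ tasks otherwise.
>
> **Settle.** Move one task.

The protocol is selfish by construction. The fallback moves are feasible, since $f_{ij}\le w_i$ and $Ps_is_j\varphi\le Ps_ik_i\le w_i$.

The analysis uses the following quantities, where $a$ is a sufficiently large constant:
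$$B=2P(6s\Delta+s^2),\quad L=\lceil a\gamma\ln\mathcal S\rceil,\quad W=L+\lceil5/p\rceil,\quad \Lambda=B\big(\sqrt{2L\ln\mathcal S}+1\big).$$
For large $c_0$, condition (1) implies
$$\mu\ge\Lambda+2B, \tag{3}$$
which we assume from now on. Within each stage we count the rounds from $1$ to $T$.

### 3.1 Convergence Towards an Admissible State

Good integers are never far away, so the errors in the Wake stage are small.

**Lemma 3.1.** *Among any $B/2$ consecutive integers, at least one is good. All errors in the Wake stage have absolute value at most $B$.*

Small errors already give a coarse balance, however they are chosen.

**Lemma 3.2.** *Consider any process of the form (2) with average load $\mu$ and errors of absolute value at most $B$. Let $\|\ell^0-\mu\mathbf 1\|\le K$, where $K\ge1$, and let $T\ge W+L+2\gamma\ln K$. With probability at least $0.99$,*
$$|\ell_v^t-\mu|\le\Lambda\qquad\text{for all }v\in V\text{ and }T-W\le t\le T.$$

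By (3), the fallback is then not used in the last $W$ rounds. A machine that takes part in a move during these rounds stays admissible. It also keeps its edges open to all neighbors that have not yet taken part. Admissibility therefore spreads like a rumor.

**Lemma 3.3.** *Let $K$ and $T$ be as in Lemma 3.2. With probability at least $0.97$, the Wake stage ends in a Nash equilibrium or in a state where every machine $v$ is admissible and has $|\ell_v-\mu|\le\Lambda$.*

### 3.2 Convergence Towards a Flat State

By Observation 2.3, the selfishness condition never interferes with the Mix rule once all machines are admissible. The levels then follow an averaging process with unbiased rounding. A bound on the maximum deviation would be too weak for the last stage, so we also control how large deviations cluster.

**Definition 3.4.** Let $d_u=|\ell_u-\mu|+1$ and $\beta=c_1s^3$, for a sufficiently large constant $c_1$. A state is *flat* if $\sum_{u\in V}s_ud_u^2\le\beta n$ and
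$$\sum_{u\in U}s_ud_u^2\le\beta\big(|U|\ln(2\Delta)+\ln n\big)$$
for every set $U$ that induces a connected subgraph.

**Lemma 3.5.** *Suppose that at the start of the Mix stage every machine $v$ is admissible and has $|\ell_v-\mu|\le\Lambda$. Let $T\ge C(\gamma\ln\mathcal S+1/p)$ for a sufficiently large constant $C$. Then the stage ends in a flat state with probability at least $0.96$.*

### 3.3 Convergence Towards a Nash Equilibrium

Give machine $i$ *slots* at the heights $1/s_i,2/s_i,\dots$. Its lowest $w_i$ slots contain *tokens*, and the others contain *holes*. Distinct heights differ by at least $1/s^2$.

A *move* swaps a token with a strictly lower hole on a neighboring machine. Tokens and holes keep their identities, so tokens descend and holes ascend. We use only two properties of the Settle stage: the state changes by moves alone, and every matched open edge carries at least one move.

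The next lemma replaces the global potential of [1, 6]. It shows that only the moves along one short walk have to be counted.

**Lemma 3.6.** *Suppose that the loads at the start of the Settle stage lie in an interval of length $D$, and let $\rho=\lceil s^2D\rceil$. Suppose also that, in every execution, the edges of any walk of length at most $\rho$ carry at most $N$ moves in total. Then with probability at least $0.99$ a Nash equilibrium is reached within*
$$O\big((N+\rho\ln(2\Delta)+\ln n)/p\big)$$
*rounds.*

In a flat state, few tokens and holes can reach a given short walk. This yields the following bound.

**Lemma 3.7.** *From a flat state, the Settle rule reaches a Nash equilibrium with probability at least $0.99$ within*
$$O\Big(\tfrac1p\min\big\{s^5n,\ e^{O(s^7\ln^2(2\Delta))}\ln n\big\}\Big)$$
*rounds. On identical machines whose loads differ by at most $10$, the same holds within $O((\Delta^4+\ln n)/p)$ rounds.*

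**Proof of Theorem 1.1.** Every state satisfies $\|\ell-\mu\mathbf 1\|\le\|\ell\|\le m$, and $\mathcal S\le m$ by (3). Let $T^*=C'(s\tau\ln m+F)$ for a large constant $C'$, and note that $1/p=O(F)$.

Consider an epoch with $T\ge T^*$. By Lemmas 3.3, 3.5 and 3.7, it ends in a Nash equilibrium with probability at least $0.9$, whatever its initial state. The earlier epochs take $O(T^*)$ rounds in total. The expected time is therefore
$$O(T^*)\sum_{j\ge0}2^j\,10^{-j}=O(T^*).$$

Now let $s=1$. From an admissible state, the Mix rule keeps all machines admissible and never uses its fallback. On every matched edge it splits $k_i+k_j$ evenly and assigns an odd unit by a fair coin. Theorem D.1 thus applies to the levels. For large $n$, they differ by at most $3$ after $O(\tau\ln m)$ rounds with probability at least $0.99$. The loads then differ by at most $10$, and the second part of Lemma 3.7 gives $F=\Delta^5+\Delta\ln n$. For bounded $n$ the general bound suffices. ∎

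## 4 Independent Decisions

Let $s=1$, and fix $\Delta$ and $\varepsilon$. Constants in this section may depend on both. We may assume that $n$ is large, since otherwise the protocol of [1] needs $O(\ln m)$ expected rounds. Put
$$Q=\lceil24/\varepsilon\rceil+1,\qquad \eta=n^{-\varepsilon/2},\qquad R=\lceil C\eta^{-1}\ln n\rceil$$
for a large constant $C$.

We simulate one round of Algorithm 1 by a *block* of $R$ rounds with a fixed matching. Every edge is marked with probability $1/(4\Delta^2)$. It is kept if no other marked edge has an endpoint in it or adjacent to it. Thus $p=1/(8\Delta^2)$, and the other neighbors of a matched pair do not change during the block.

A fair coin orients each matched edge as $(i,j)$. Let $\sigma=w_i+w_j$ and $d=w_i-w_j$. Depending on the stage, the pair may have a *target* $d^*$.

- **Wake.** The target is the smallest difference $d^*\ge Q$ that results from a good transfer, in either direction. If this value exceeds $\sigma$, there is no target.
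- **Mix.** Let $\kappa=\lfloor\sigma/P\rfloor$. If $\kappa$ is even, there is no target. Otherwise, give $i$ the level $\lceil\kappa/2\rceil$ and $j$ the level $\lfloor\kappa/2\rfloor$, and split the remaining $\sigma-P\kappa$ tasks evenly, favoring $i$. The target is the resulting difference.
- **Settle.** There is no target.

The target can be recomputed from the current loads in every round, and it does not change within the block. By Lemma 3.1, $Q\le d^*\le2B$.

> **Algorithm 2.** Epoch $r$ begins with $2^r$ rounds of the protocol of [1]. The three stages follow, each with $T=\min\{\lfloor2^r/R\rfloor,n^3\}$ blocks.
>
> In every round of a block, consider a matched pair with $|d|\ge2$, and let $w$ be its larger load. Each task on the fuller machine migrates to the other one independently with probability
> $$\begin{cases}|d|/(8w)&\text{if there is no target},\\[2pt] \eta\,(d-d^*)/(2w)&\text{if }d\ge d^*,\\[2pt] \min\{1,(2|d|+n)/w\}&\text{if }d<d^*.\end{cases}$$

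A pair with a target must avoid $|d|\le1$, where it would be stuck. It jumps over this range and then approaches the target slowly from the outside.

**Lemma 4.1.** *Suppose that $2\le|d|\le n^4$ at the start of a block. With probability $1-O(n^{-6})$, the block ends with $d=d^*$ if there is a target, and with $|d|\le1$ otherwise.*

**Proof of Theorem 1.2.** Consider an epoch with $2^r\ge C'(\tau\ln m+R\tau\ln n)$ for a large constant $C'$. Since $\tau=O(n^2)$, Theorem D.2 and Markov's inequality give $\|\ell-\mu\mathbf 1\|\le n^2$ after the first part of the epoch, with probability at least $0.99$.

Treat each block as one round. As long as all pairs behave as in Lemma 4.1, the errors are at most $B$. Hence $\max_v|\ell_v-\mu|$ grows by at most $B$ per block, and $|d|\le n^4$ at the start of every block. A union bound over at most $3n^4$ pairs shows that all of them behave as intended with probability $1-O(n^{-2})$. We may therefore couple the epoch with an ideal one in which they always do.

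The ideal epoch has all the properties used in Section 3.

- In Wake, every matched open edge makes a good transfer, provided that its loads are at least $2B$.
- In Mix, two admissible machines have remainders summing to at most $2Q-2<P$, so $\kappa=k_i+k_j$. For either parity of $\kappa$, both machines end up admissible, and their levels are distributed as in Algorithm 1.
- In Settle, a matched pair with $w_i\ge w_j+2$ moves a net number $x$ of tasks, where $1\le x<w_i-w_j$. This is the result of $x$ moves, from height $w_i-x+q$ to height $w_j+q$ for $q=1,\dots,x$.

Lemmas 3.3, 3.5 and 3.7, with $K=n^2$, require $O(\tau\ln n)$ blocks per stage, which is less than $n^3$. So the epoch ends in a Nash equilibrium with probability at least $0.9$. Summing over the epochs as before gives $O(\tau\ln m+R\tau\ln n)=O(\tau\ln m+\tau n^\varepsilon)$. ∎

## 5 Protocols without Overshooting

Let $\nu=2^k$ for large $k$, and take a 3-regular expander on $\nu$ nodes. Let $G_0$ be its Cartesian product with the path $0,1,\dots,2k+1$. For a node $v$ of $G_0$, let $g_v$ be its position on the path.

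We obtain $G$ by adding two complete binary trees of depth $k$ and joining their roots by an edge.

- In the *upper* tree, a node $v$ of depth $q$ has $g_v=k+1+q$. The leaves are joined by a perfect matching to layer $2k+1$ of $G_0$.
- In the *lower* tree, a node $v$ of depth $q$ has $g_v=k-q$. The leaves are joined by a perfect matching to layer $0$ of $G_0$.

Then $n=\Theta(k\nu)$ and $\Delta=5$.

**Lemma 5.1.** *The network $G$ has $\tau=O(k^4)$.*

**Proof of Theorem 1.3.** Put $b+g_v$ tasks on every machine $v$, and one *extra* task on every leaf of the upper tree.

Consider any state in which $w_v-b-g_v$ is $0$ on $G_0$ and is $0$ or $1$ on the trees. Call a tree node *occupied* if this value is $1$. Edges that meet $G_0$ have load difference at most one. So the open edges are exactly those from an occupied node to an unoccupied tree node with smaller $g$. An improving move along such an edge leads to a state of the same form. Hence a protocol that does not overshoot visits only such states.

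Suppose that a Nash equilibrium of this form has an occupied node in the upper tree. Then the upper root is occupied, and so are all $2\nu-1$ nodes of the lower tree. This is impossible with $\nu$ extra tasks. Thus $\nu$ tasks must cross the edge between the roots.

If this edge is open at the start of a round, the upper root is occupied, so no edge is open towards it. The root receives no task in that round and can send at most one. At least $\nu=\Omega(n/\ln n)$ rounds are needed. ∎

## References

[1] C. Adolphs, P. Berenbrink. Distributed selfish load balancing with weights and speeds. PODC 2012. arXiv:1109.6925.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.

[3] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.

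[4] P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, Z. Hu, R. Martin. Distributed selfish load balancing. *SIAM J. Comput.* 37, 2007.

[5] P. Berenbrink, T. Friedetzky, I. Hajirasouliha, Z. Hu. Convergence to equilibria in distributed, selfish reallocation processes with weighted tasks. *Algorithmica* 62, 2012.

[6] P. Berenbrink, M. Hoefer, T. Sauerwald. Distributed selfish load balancing on networks. SODA 2011; *ACM Trans. Algorithms* 11, 2014.

[7] P. Berenbrink, P. Kling, C. Liaw, A. Mehrabian. Tight load balancing via randomized local search. IPDPS 2017. arXiv:1706.09997.

[8] R. Elsässer, B. Monien, R. Preis. Diffusion schemes for load balancing on heterogeneous networks. *Theory Comput. Syst.* 35, 2002.

[9] E. Even-Dar, Y. Mansour. Fast convergence of selfish rerouting. SODA 2005.

[10] L. Feuilloley, J. Hirvonen, J. Suomela. Locally optimal load balancing. DISC 2015. arXiv:1502.04511.

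[11] B. Ghosh, S. Muthukrishnan. Dynamic load balancing by random matchings. *J. Comput. Syst. Sci.* 53, 1996.

[12] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47, 1989.

[13] Y. Rabani, A. Sinclair, R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. FOCS 1998.

[14] T. Sauerwald, H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. FOCS 2012. arXiv:1201.2715.

[15] E. Upfal. Efficient schemes for parallel communication. *J. ACM* 31, 1984.

## A Proofs from Section 2

**Proof of Lemma 2.1.** A direct calculation on each matched edge gives
$$\|x\|^2-\|A_tx\|^2=\sum_{(i,j)\in M_t}c_{ij}(x_i-x_j)^2. \tag{4}$$
If $\langle x,\mathbf 1\rangle=0$, the expectation of the right-hand side is at least
$$\frac p2\sum_{\{i,j\}\in E}(x_i-x_j)^2\ge\frac{p\lambda_2}2\min_\alpha\sum_i(x_i-\alpha)^2\ge\frac{p\lambda_2}{2s}\min_\alpha\|x-\alpha\mathbf 1\|^2=\frac{\|x\|^2}\gamma .$$
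This proves part 1.

For the identity in part 2, take the inner product of (2) with $y^t$, use that $A_t$ is self-adjoint, and sum over $t$. For the inequality, sum (4) with $x=y^t$. ∎

## B Proofs from Section 3

### B.1 Proofs from Section 3.1

**Proof of Lemma 3.1.** Take
$$I=Ps_is_j\Big\lceil\frac{6s\Delta}{s_is_j}\Big\rceil\le B/2$$
consecutive integers $x$. Machine $i$ becomes admissible exactly when $(w_i-x)\bmod Ps_i<Qs_i$. This holds for a fraction $Q/P$ of the integers, and likewise for $j$. So both machines become admissible for at least $(2Q/P-1)I=I/P\ge6s\Delta$ of them.

Each of the at most $2(\Delta-1)$ other edges at $i$ or $j$ excludes at most $2s+1\le3s$ integers. Hence a good integer remains.

The error on an open edge is therefore at most $B/2$, or at most $1$ if the fallback is used. On a matched edge that is not open, with $\ell_i\ge\ell_j$, the absolute error is $f_{ij}\le c_{ij}/s_j\le1$. ∎

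**Proof of Lemma 3.2.** Fix $v$ and $t\in[T-W,T]$. Apply Lemma 2.1(2) on $[0,t]$ with $y=\delta_v/s_v$. Put
$$z^r=y^r-\mathbf 1/\mathcal S,\qquad D_r=\sum_{(i,j)\in M_r}|y_j^r-y_i^r|.$$
Since $\langle y^r,\mathbf 1\rangle=1$, we have $\langle\ell^0,y^0\rangle-\mu=\langle\ell^0-\mu\mathbf 1,z^0\rangle$. Hence
$$|\ell_v^t-\mu|\le K\|z^0\|+B\sum_{r=1}^tD_r .$$

*The last $L$ rounds.* The numbers $q_i^r=s_iy_i^r$ form a probability vector, and $D_r\le\sum_i|q_i^r-q_i^{r-1}|$ because $2c_{ij}\ge1$. Let
$$H_r=\sum_iq_i^r\ln(\mathcal Sy_i^r).$$
This is the relative entropy of $q^r$ with respect to $(s_i/\mathcal S)_i$, so $0\le H_r\le\ln\mathcal S$.

On every pair of $M_r$, the vector $y^{r-1}$ is constant, and $q^r$ and $q^{r-1}$ have the same mass. Elsewhere the two vectors agree. Hence the relative entropy of $q^r$ with respect to $q^{r-1}$ equals $H_r-H_{r-1}$. Pinsker's inequality gives $D_r^2\le2(H_r-H_{r-1})$, and the Cauchy–Schwarz inequality yields
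$$\sum_{r=t-L+1}^tD_r\le\sqrt{2L\ln\mathcal S}.$$

*The earlier rounds.* We have $D_r\le\sqrt n\,\|z^r\|$. Since $\|z^t\|\le1$, Lemma 2.1(1) gives $\mathbf E\|z^r\|\le e^{-(t-r)/(2\gamma)}$. Let $Y=K\|z^0\|+\sum_{r\le t-L}D_r$. As $t\ge L+2\gamma\ln K$,
$$\mathbf EY\le\big(1+\sqrt n(2\gamma+1)\big)\,\mathcal S^{-a/2}.$$
By Markov's inequality, the probability that $Y>1$ for one of the $n(W+1)$ pairs $(v,t)$ is at most $a\,\mathcal S^{O(1)-a/2}$. This is at most $0.01$ for large $a$. Finally, $Y\le1$ implies $|\ell_v^t-\mu|\le\Lambda$. ∎

**Proof of Lemma 3.3.** If the state at time $T-W$ is a Nash equilibrium, it remains one. Suppose it is not. Call a machine *awake* once it has been an endpoint of a matched open edge after time $T-W$.

On the event of Lemma 3.2, all loads in the last $W$ rounds are at least $2B$. The quantity $w_i-f_{ij}$ is $s_i$ times a weighted mean of two loads, so it is at least $2B$. By Lemma 3.1, every transfer in these rounds is good. In particular, every awake machine is admissible.

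Let $i$ be awake, and let $u$ be a neighbor that is not. The load of $u$ has not changed since time $T-W$, and $u$ was not the partner in the latest transfer of $i$. Hence $|\ell_i-\ell_u|>1$ and the edge is open. Thus a machine wakes up whenever it is matched with an awake one.

It remains to bound the time this takes. No load changes before the first machine wakes up, so a fixed open edge stays open until then. With probability at least $1-e^{-5}>0.99$, some machine $v$ wakes up at a time $t_0\le T-L$. Take the first such time, and let
$$y=A_{t_0+L}\cdots A_{t_0+1}\,\delta_v/s_v .$$
By induction on the rounds, every machine in the support of $y$ is awake at time $t_0+L$.

The matchings after $t_0$ are independent of the past, so Lemma 2.1(1) gives $\mathbf E\|y-\mathbf 1/\mathcal S\|^2\le\mathcal S^{-a}$. If a coordinate of $y$ vanishes, this squared norm is at least $\mathcal S^{-2}$. That has probability at most $\mathcal S^{2-a}\le0.01$. A union bound over the three events finishes the proof. ∎

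### B.2 Proofs from Section 3.2

**Proof of Lemma 3.5.** Moving $Ps_is_j$ tasks changes the two loads by $-Ps_j$ and $+Ps_i$. So all machines stay admissible.

Put $h_i=Pk_i$. Then $0\le\ell_i-h_i<P$, and the weighted mean $\mu'\in(\mu-P,\mu]$ of $h$ is constant. The fair flow for $h$ is $Pc_{ij}(k_i-k_j)=Ps_is_j\varphi$. By Observation 2.3, it vanishes on every edge that is not open. Hence $h$ satisfies (2) with errors of absolute value at most $Ps^2\le B$.

Apply Lemma 3.2 to $h$ with $K=\sqrt{\mathcal S}(\Lambda+P)=\mathcal S^{O(1)}$. With probability at least $0.99$, we have $|h_v^t-\mu'|\le\Lambda$ for all $v$ and all $t\ge T-L$. By (3), this gives $h_v^t\ge2B-P\ge Ps$. After the fair flow, machine $i$ would still have at least $Ps_is$ tasks. Rounding up is thus feasible, and the fallback is not used in the last $L$ rounds.

For these rounds put $\tilde\xi_{ij}^t=Ps_is_j(J-\varphi)$ on matched open edges, and $\tilde\xi_{ij}^t=0$ on the other matched edges. We make this definition whether or not the fallback is used. Let $Z$ be the vector that (2) produces at time $T$ from the zero vector at time $T-L$, with errors $\tilde\xi$. On the event above,
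$$h^T-\mu'\mathbf 1=A_T\cdots A_{T-L+1}(h^{T-L}-\mu'\mathbf 1)+Z .$$
By Lemma 2.1(1) and Markov's inequality, with probability at least $0.99$ the first term has squared norm at most $100\,\mathcal S^{-a}\|h^{T-L}-\mu'\mathbf 1\|^2$. On the event above, this is at most $100\,\mathcal S^{1-a}\Lambda^2$, which is at most $1$ for large $a$. So with probability at least $0.98$,
$$d_u\le|Z_u|+P+2\qquad\text{for all }u. \tag{5}$$

Now condition on all matchings, and expose the roundings one at a time. Each $\tilde\xi^t_{ij}$ has conditional mean zero and lies in an interval of length $Ps_is_j$. Moreover, $(s_is_j)^2\le2s^3c_{ij}$. Hoeffding's lemma and Lemma 2.1(2) give, for every fixed $y$,
$$\mathbf E\,e^{\langle Z,y\rangle}\le\exp\Big(\frac{P^2}8\sum_t\sum_{(i,j)\in M_t}(s_is_j)^2(y_j^t-y_i^t)^2\Big)\le\exp\Big(\frac{P^2s^3}4\|y\|^2\Big).$$

For a set $U$, substitute $y=(P^2s^3)^{-1/2}\sum_{u\in U}\zeta_u\delta_u/\sqrt{s_u}$, and average over independent standard Gaussians $\zeta_u$. Since $\mathbf E\,e^{\zeta_u^2/4}=\sqrt2$, we obtain
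$$\mathbf E\exp\Big(\frac1{2P^2s^3}\sum_{u\in U}s_uZ_u^2\Big)\le2^{|U|/2}.$$
Therefore
$$\mathbf{Pr}\Big[\sum_{u\in U}s_uZ_u^2>2P^2s^3x\Big]\le2^{|U|/2}e^{-x}.$$

There are at most $n(e\Delta)^q$ connected sets of size $q$. With $x=|U|\ln(8\Delta)+\ln(100n)$, their total failure probability is at most $0.01\sum_{q\ge1}(e\sqrt2/8)^q<0.01$. For $U=V$ we also use $x=n+5$, which fails with probability less than $0.01$.

By (5), $s_ud_u^2\le2s_uZ_u^2+2s(P+2)^2$. Both conditions of Definition 3.4 follow. ∎

### B.3 Proofs from Section 3.3

**Proof of Lemma 3.6.** Suppose that after $T$ rounds an edge is open from $i$ to $j$. Consider the highest token of $i$ and the lowest hole of $j$. List the slots that the token has visited, in order, followed by the slots that the hole has visited, in reverse order.

Consecutive slots in this list belong to neighboring machines, and their heights strictly decrease. The first slot initially held a token and the last one a hole, so their heights differ by at most $D$. The machines of the list therefore form a walk $\Pi$ of length at most $\rho$.

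At every time $t\le T$, the token precedes the hole in the list. So some slot of the list, on a machine $u$, holds a token while the next one, on a machine $v$, holds a hole. The first height is at most $\ell_u$, and the second is at least $\ell_v+1/s_v$. Hence the edge is open from $u$ to $v$. We conclude that $\Pi$ contains an open edge at every time $t\le T$.

Now fix a walk in advance. In each round that starts with an open edge on this walk, the walk carries a move with conditional probability at least $p$. It can carry at most $N$ moves. If $pT\ge2N$, the probability that it contains an open edge at all times up to $T$ is thus at most
$$\mathbf{Pr}[\mathrm{Bin}(T,p)\le N]\le e^{-pT/8}.$$
There are at most $n(2\Delta)^\rho$ walks of length at most $\rho$. A union bound proves the lemma. ∎

**Proof of Lemma 3.7.** Charge a move to its token if the token leaves a height above $\mu$. Otherwise charge it to its hole, which then ends at a height of at most $\mu$. The moves charged to a token or hole form an initial segment of its trajectory.

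Only tokens that start above $\mu$ and holes that start below $\mu$ are charged. Machine $u$ initially has at most $s_u|\ell_u-\mu|+1\le s_ud_u$ of these. Each is charged at most $s^2|\ell_u-\mu|+1\le s^2d_u$ times. Thus $u$ accounts for at most $s^2s_ud_u^2$ moves, all within distance $s^2d_u$ of $u$.

In a flat state this bounds the total number of moves by $s^2\beta n=O(s^5n)$. Every round before equilibrium contains a move with probability at least $p$. Markov's inequality gives the first bound in the minimum.

For the second bound we use Lemma 3.6. Flatness for single machines gives $d_u^2\le\beta\ln(2\Delta n)$, so $\rho=O(s^{7/2}\sqrt{\ln n})$. Fix a walk $\Pi$ of length at most $\rho$, and put
$$H=2\beta s^2\ln(2\Delta).$$
Only machines $u$ within distance $s^2d_u$ of $\Pi$ can account for moves on $\Pi$. We divide them into two groups.

At most $(\rho+1)(2\Delta)^{s^2H}$ of these machines have $d_u\le H$. Each accounts for at most $s^3H^2$ moves.

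Let $X$ be the sum of $s_ud_u^2$ over those with $d_u>H$. Join each of them to $\Pi$ by a shortest path. Together with $\Pi$, these paths form a connected set $U$ with
$$|U|\le\rho+1+\sum_u s^2d_u\le\rho+1+s^2X/H .$$
By flatness and the choice of $H$,
$$X\le\beta\big((\rho+1)\ln(2\Delta)+\ln n\big)+X/2 .$$
This group accounts for at most $s^2X$ moves. We may therefore take
$$N=(\rho+1)(2\Delta)^{s^2H}s^3H^2+2\beta s^2\big((\rho+1)\ln(2\Delta)+\ln n\big)\le e^{O(s^7\ln^2(2\Delta))}\ln n ,$$
and Lemma 3.6 gives the second bound.

Finally, let the machines be identical, with loads in $[b,b+10]$ for an integer $b$. Use the same charging rule with $b+5$ in place of $\mu$. Every machine has at most five tokens or holes that can be charged, and each is charged at most five times. Each charged move starts within distance four of the original machine of that token or hole. So a walk of length at most $\rho=10$ carries $O(\Delta^4)$ moves, and Lemma 3.6 applies. ∎

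## C Proofs from Sections 4 and 5

**Proof of Lemma 4.1.** Let $X$ be the number of tasks that migrate in a round, and let $d'$ be the new difference.

*No target.* If $|d|\ge2$, then $X$ has mean $|d|/8$ and variance at most $|d|/8$. Hence
$$\mathbf E[d'^2]\le(3d/4)^2+|d|/2\le\tfrac{13}{16}d^2 .$$
So the absorbing range $|d|\le1$ is reached within $O(\ln n)$ rounds with probability $1-O(n^{-6})$.

*Jumps.* Suppose that there is a target, that $d<d^*$, and that $|d|\ge2$. If the migration probability is $1$, then $d^*\le|d'|=\sigma\le4|d|+2n$. Otherwise $\mathbf EX=2|d|+n$, and $X$ is within a factor of two of its mean with probability $1-e^{-\Omega(n)}$. In that case $|d'|=2X-|d|\ge n\ge d^*$.

In both cases the sign of the difference changes, and $d^*\le|d'|\le7|d|+4n$. After at most two jumps we therefore have $d^*\le d=O(n^4)$.

*Descent.* Let $g=(d-d^*)/2$ be a positive integer. Then $X$ is binomial with mean $\eta g$ and success probability at most $1/2$. For $q\ge g$,
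$$\mathbf{Pr}[X=q+1]\le\frac{2\eta g}{q+1}\,\mathbf{Pr}[X=q]\le2\eta\,\mathbf{Pr}[X=q].$$
Consequently, for every integer $q\ge0$,
$$\mathbf{Pr}[X\ge g+q\mid X\ge g]\le(2\eta)^q. \tag{6}$$
We have $\mathbf{Pr}[X\ge g]\le\eta$, and $\eta\le1/8$ for large $n$. So $\mathbf E(X-g)^+\le4\eta^2\le\eta g/2$, which gives
$$\mathbf E(g-X)^+\le(1-\eta/2)\,g .$$
Hence $d\le d^*$ is reached within $O(\eta^{-1}\ln n)$ rounds with probability $1-O(n^{-6})$.

Call at most two jumps followed by a descent an *attempt*. By (6), an attempt ends below the target with probability at most $2\eta$. It ends with $d\le1$ with probability at most $(2\eta)^{(Q-1)/2}=O(n^{-6})$. If it ends with $2\le d<d^*$, a new attempt begins.

Thus one of the first $Q$ attempts hits the target with probability $1-O(n^{-6})$. These attempts fit into $R$ rounds, and no task moves once $d=d^*$. ∎

**Proof of Lemma 5.1.** The value $\lambda_2$ of a Cartesian product is the minimum of the values of its factors. So $\lambda_2(G_0)=\Omega(k^{-2})$, and $i(G_0)=\Omega(k^{-2})$ by Theorem D.3.

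Let $V_0$ be the node set of $G_0$. Let $U\subseteq V$ have $C$ boundary edges in $G$, and suppose it contains $I$ internal tree nodes and $J$ leaves. Each child of one of the $I$ internal nodes lies in $U$ or is reached by a boundary edge. Hence $2I\le I+J+C$. The two perfect matchings give $J\le|U\cap V_0|+C$. Therefore
$$|U|=|U\cap V_0|+I+J\le3|U\cap V_0|+3C .$$

The same holds for $V\setminus U$. One of the two sets contains at most half of $V_0$, and hence at most $C/i(G_0)$ nodes of $V_0$. It follows that $\min\{|U|,|V\setminus U|\}=O(k^2C)$. Thus $i(G)=\Omega(k^{-2})$, and Theorem D.3 gives $\lambda_2(G)=\Omega(k^{-4})$. ∎

## D Auxiliary Results

We use the following published results.

**Theorem D.1** ([3, Theorem 2.3 and Equation (2.4)]). *Let a connected graph carry nonnegative integer loads that differ by at most $K$. In each round, draw an independent matching that contains every edge with probability $\Omega(1/\Delta)$. Matched nodes split their total evenly and assign an odd unit by a fair coin. After $O(\tau\ln(Kn))$ rounds, the loads differ by at most $3$ with probability $1-o(1)$ as $n\to\infty$.*

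The largest difference never increases in this process, so the conclusion also holds at all later times.

**Theorem D.2** ([1, Lemma 3.11]). *On identical machines, the selfish protocol of [1] satisfies*
$$\mathbf E\|\ell^t-\mu\mathbf 1\|^2\le\Big(1-\frac1{16\tau}\Big)\mathbf E\|\ell^{t-1}-\mu\mathbf 1\|^2+\frac n4 .$$
*In particular, the left-hand side is at most $4n\tau+1$ for all $t\ge32\tau\ln m$.*

**Theorem D.3** ([12]). *Let $i(G)$ be the minimum, over nonempty sets $U$ with $|U|\le n/2$, of the number of edges leaving $U$ divided by $|U|$. Then*
$$\frac{i(G)^2}{2\Delta}\le\lambda_2\le2\,i(G).$$
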